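\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\p}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title[Sharp thresholds for partial equivariance]{Sharp thresholds for partial equivariance in compact groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article we ask how much of a compact group must be given up before a partially equivariant non-expansive operator (P-GENEO) can fail to be the restriction of a fully equivariant one (GENEO). At least one quarter of the group must be given up, and at least one third if the group is connected. Both bounds are attained. They follow from a classification: a set of transformations of Haar measure greater than $2/3$ supports such an operator if and only if the group acts transitively on the vertices of a regular $(3k+1)$-gon in such a way that every element of the set moves a given vertex by less than $120^\circ$. We also show that the threshold is exactly $1/2$ for rotation groups of large dimension, and that it tends to $1/2$ for the group of all permutations of a large finite domain.
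\end{abstract}

\maketitle

\section{Introduction}

Equivariance is a standard way of building prior knowledge into a learning model. In the theory of Group Equivariant Non-Expansive Operators (GENEOs) \cite{BFGQ}, data are bounded functions on a set, a group $G$ acts on them by composition, and an operator must respect this action without increasing distances. Often only some elements of $G$ preserve the meaning of the data. For this reason, Ferrari, Frosini, Quercioli and Tombari \cite{FFQT} introduced P-GENEOs, which are equivariant only for a subset $S$ of $G$. Their guiding example is the digit `6', which keeps its meaning under small rotations but not under a half-turn. They proved that the compactness and convexity theorems for GENEOs remain valid for every $S$.

Our aim is to find how far this generalisation reaches. If $S$ is almost all of $G$, one expects every P-GENEO to be a restriction of a GENEO, so that the model is forced to respect the very transformations that the user meant to exclude. For a compact group $G$, let $\theta(G)$ be the supremum of the Haar measures of the sets $S$ for which this collapse does not occur. Then $1-\theta(G)$ is the best lower bound on the proportion of transformations that must be excluded. We prove the following.
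\begin{enumerate}
\item Above measure $2/3$, limiting an angle is the only way to avoid the collapse. The group must act transitively on the vertices of a regular $n$-gon with $n\in\{4,7,10,\dots\}$, and $S$ must move a given vertex by less than $120^\circ$ (Theorem \ref{thm_main}). Conversely, each such $S$ supports a P-GENEO that no equivariant operator approximates better than the zero operator does (Proposition \ref{prop_example}).
\item If $G$ has such an action and $n$ is the least possible, then
\[
\theta(G)=\frac23+\frac1{3n}.
\]
For all other groups $\theta(G)\le2/3$, with equality for the rotations of the plane (Corollary \ref{cor_theta}).
\item For all large $m$ we have $\theta(\SO(m))=\theta(\mathrm{SU}(m))=1/2$. If $X$ is a finite set, then $\theta(\Aut(X))$ tends to $1/2$ as $|X|$ grows (Corollary \ref{cor_SO} and Theorem \ref{thm_sym}).
\end{enumerate}
The upper bounds on $\theta(G)$ need no assumption on the spaces of measurements, and no continuity or measurability of the action on the output.

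\section{Related work}

Romero and Lohit \cite{RL} learn from data the subset of a group for which a layer is equivariant, and Ibort, Jim\'enez-V\'azquez and P\'erez-Pardo \cite{IJP} use groupoids to treat symmetries defined on part of a domain. We work in the model of \cite{FFQT}. We do not know of an earlier study of the threshold $\theta(G)$. Its algebraic core is the extension of a partially defined homomorphism, and two lines of work are close to this problem.

The first concerns exact extension. Defining the missing values as quotients of known ones is classical, as in Weil's group chunk theorem \cite{Weil}. For finite groups and symmetric $S$, extension is equivalent to the simple connectivity of a clique complex (Remark \ref{rem_clique}). A theorem of Meshulam \cite{Mesh}, in the form of \cite[Theorem 3.1]{Kahle}, says that a clique complex is simply connected if any four vertices have a common neighbour. This covers densities above $3/4$, and we regard that bound as essentially known. Kahle \cite[Lemma 4.2]{Kahle} shows that three vertices suffice if the intersection of any two vertex stars is connected, and the same idea starts our proof of Lemma \ref{lem_reduction}. The examples are also familiar: the clique complex of the $k$-th power of an $n$-cycle is homotopy equivalent to a circle when $n>3k$ (see \cite{Adam}). Our contribution is that, throughout the range between $2/3$ and $3/4$ and in every compact group, there is no other obstruction. The proof borrows the method of atoms from Mader \cite{Mader} and Watkins \cite{Watkins}, and a commuting-matrices argument from the theory of designs and near-factorisations \cite{BR,CGHK}. It is related to the structure theory of small product sets \cite{DeVos,Bj}, but does not use it.

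The second line concerns maps that respect most products. These are close to homomorphisms, by the self-correction argument of Blum, Luby and Rubinfeld \cite{BLR}. See \cite{BCLR} for non-abelian groups, \cite{DSS} for an application to the splitting of extensions, and \cite{CG} for a related argument on random subsets of abelian groups. In Section \ref{sec_quasi} we combine self-correction with Gowers' mixing inequality \cite{Gowers}. This leaves a small exceptional set, and removing that set is what gives the exact value $1/2$.

\section{Mathematical setting}

\subsection{Global P-GENEOs and rigid sets}

Throughout, $G$ is a compact metrizable group, possibly finite, and $\mu$ is its Haar probability measure. For a set $X$, we write $\R_b^X$ for the bounded real functions on $X$ with the uniform norm, and $\Aut(X)$ for the group of bijections of $X$. Juxtaposition denotes composition.

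\begin{defn}
Let $S\subseteq G$ and let $H$ be any group. A map $T\colon S\to H$ is a \textbf{partial homomorphism} if $T(st)=T(s)T(t)$ whenever $s,t,st\in S$, and $T(s^{-1})=T(s)^{-1}$ whenever $s,s^{-1}\in S$. It is \textbf{extendable} if it is the restriction of a homomorphism of abstract groups $G\to H$.
\end{defn}

We recall the notions of \cite{FFQT}. A \emph{perception triple} $(\Phi,\Phi',S)$ with domain $X$ consists of $\Phi,\Phi'\subseteq\R_b^X$ and $S\subseteq\Aut(X)$ with $\Phi S\subseteq\Phi'$. Let $(\Psi,\Psi',Q)$ be a second one, with domain $Y$. A \emph{P-GENEO} $(F,F',T)$ between them consists of non-expansive maps $F\colon\Phi\to\Psi$ and $F'\colon\Phi'\to\Psi'$ and a partial homomorphism $T\colon S\to\Aut(Y)$ with values in $Q$, such that
\[
F'(\p s)=F(\p)T(s)\qquad(\p\in\Phi,\ s\in S).
\]
We call it a P-GENEO \emph{over} $S\subseteq G$ when $G$ acts faithfully on $X$ and $S$ is regarded as a subset of $\Aut(X)$ through this action.

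\begin{defn}
A P-GENEO over $S\subseteq G$ is \textbf{global} if it is the restriction of a GENEO. By this we mean that there are a homomorphism $\widehat T\colon G\to\Aut(Y)$ extending $T$ and a non-expansive map $\widehat F\colon\R_b^X\to\R_b^Y$ extending $F$, with $\widehat F(\omega g)=\widehat F(\omega)\widehat T(g)$ for all $\omega\in\R_b^X$ and $g\in G$. The set $S$ is \textbf{rigid} if every P-GENEO over $S$ is global. We put
\[
\theta(G):=\sup\{\mu(S): S\subseteq G\text{ is Borel and not rigid}\},
\]
with $\sup\emptyset=0$.
\end{defn}

\begin{rem}
Such an $\widehat F$ automatically agrees with $F'$ on $\Phi S$, which is the only part of $\Phi'$ involved in the equivariance condition.
\end{rem}

If $\mu(S)>1/2$, then $S$ meets $g^{-1}S$ for every $g\in G$, and so $G=SS^{-1}$. This reduces our question to one about $T$.

\begin{prop}\label{prop_extension}
Let $S$ be a Borel set with $\mu(S)>1/2$. A P-GENEO $(F,F',T)$ over $S$ is global if and only if $T$ is extendable.
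\end{prop}

\begin{proof}
Necessity is clear. Let $\widehat T$ extend $T$. If $\Phi$ is empty, take $\widehat F=0$. Otherwise, for $\p_1,\p_2\in\Phi$ and $g=st^{-1}$ with $s,t\in S$, we have
\begin{align*}
\|F(\p_1)\widehat T(g)-F(\p_2)\|_\infty&=\|F(\p_1)T(s)-F(\p_2)T(t)\|_\infty\\
&=\|F'(\p_1s)-F'(\p_2t)\|_\infty\le\|\p_1g-\p_2\|_\infty.
\end{align*}
Following McShane \cite{McS}, define
\[
\widehat F(\omega)(y):=\inf_{\p\in\Phi,\ g\in G}\Big(F(\p)\big(\widehat T(g)(y)\big)+\|\omega-\p g\|_\infty\Big).
\]
The inequality above gives $\widehat F=F$ on $\Phi$. Each term of the infimum is non-expansive in $\omega$, so $\widehat F$ takes values in $\R_b^Y$ and is non-expansive. Replacing $g$ by $gh$ in the formula for $\widehat F(\omega h)$ gives $\widehat F(\omega h)=\widehat F(\omega)\widehat T(h)$.
\end{proof}

\begin{ex}\label{ex_half}
Suppose that $G$ has an element $z$ of order two. Cover $G$ by finitely many open sets $U_i$ with $U_i\cap zU_i=\emptyset$. From each pair $\{g,zg\}$, select the element lying in the first $U_i$ that meets the pair. This gives a Borel set $S$ with $G=S\sqcup zS$.

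Let $G$ act on $X=G$ by left translations, let $\p$ be the indicator function of the identity, and put $\Phi=\{\p,\p z\}$ and $\Phi'=\p G$. Let $Y$ be a point. Set $F(\p)=0$ and $F(\p z)=1$, and let $F'$ be $0$ on $\p S$ and $1$ on $\p zS$. This P-GENEO distinguishes $\p$ from $\p z$, as one distinguishes `6' from `9', so it is not global. Hence $\theta(G)\ge1/2$.
\end{ex}

\subsection{Operations of limited angle}

We write $|x|$ for the distance from $x$ to $0$, both in $\R$ and in the circle $\R/\Z$. The isometries of either space are the maps $x\mapsto\pm x+b$.

\begin{defn}
A \textbf{circle action} of $G$ is a continuous homomorphism $\alpha$ from $G$ to the isometries of $\R/\Z$ whose image contains a non-trivial rotation. It is \textbf{$n$-gonal} if the orbit of $0$ is $\frac1n\Z/\Z$. We put
\[
S_\alpha:=\{g\in G:|\alpha(g)(0)|<1/3\}.
\]
\end{defn}

If $\alpha$ is $(3k+1)$-gonal, then $\mu(S_\alpha)=\frac{2k+1}{3k+1}$. If $\alpha$ is transitive on the circle, then $\mu(S_\alpha)=\frac23$.

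For $s\in S_\alpha$, let $L(s)$ be the unique isometry of $\R$ that lifts $\alpha(s)$ and satisfies $|L(s)(0)|<1/3$. If $s,t,st\in S_\alpha$, then $L(s)L(t)$ and $L(st)$ both lift $\alpha(st)$, and their values at $0$ differ by less than $\frac23+\frac13$. Hence they coincide. Also $L(s^{-1})=L(s)^{-1}$, so $L$ is a partial homomorphism. It gives operators that stay far from equivariance, whichever action is chosen on the output.

\begin{prop}\label{prop_example}
Let $\alpha$ be a circle action and let $S\subseteq S_\alpha$ be a Borel set with $\mu(S)>1/2$. There is a P-GENEO over $S$, with $\Phi=\{\p\}$ and with outputs of norm $1$, such that
\[
\sup_{s\in S}\|\widetilde F(\p s)-F'(\p s)\|_\infty\ge1
\]
for every homomorphism $\rho\colon G\to\Aut(Y)$ and every $\rho$-equivariant map $\widetilde F\colon\p G\to\R_b^Y$. In particular, $S$ is not rigid.
\end{prop}

\begin{proof}
Let $G$ act on $X=G$ by left translations, and let $\p=c\,\one_{\ker\alpha}$ with $c\ge2$. The functions $\p g$ and $\p h$ are equal if $\alpha(g)=\alpha(h)$, and have disjoint supports otherwise. Let $Y=\R$, and let $\psi$ be $1$ on $[0,\infty)$ and $-1$ elsewhere. The formulas $F(\p)=\psi$, $F'(\p s)=\psi L(s)$ and $T=L|_S$ define a P-GENEO from $(\{\p\},\p S,S)$ to $(\{\psi\},\psi L(S),L(S))$.

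Suppose that the inequality fails for some $\rho$ and $\widetilde F$. Then $\chi:=\operatorname{sign}\widetilde F(\p)$ satisfies $\chi\rho(s)=\psi L(s)$ for all $s\in S$. The rotations in $\alpha(G)$ form a non-trivial closed group, so some $\alpha(g)$ is a rotation of finite order $j\ge2$. Write $g=st^{-1}$ with $s,t\in S$. The isometry $\tau=L(s)L(t)^{-1}$ lifts $\alpha(g)$, so it is a non-zero translation. Hence $\psi\tau$ and $\psi$ are distinct and comparable in the pointwise order. Since
\[
\chi\rho(g)\rho(t)=\psi\tau L(t)\qquad\text{and}\qquad\chi\rho(t)=\psi L(t),
\]
the same is true of $\chi\rho(g)$ and $\chi$. The sequence $\chi\rho(g)^i$ is therefore strictly monotone. But $\p g^j=\p$ implies $\chi\rho(g)^j=\chi$, a contradiction.
\end{proof}

\begin{rem}
If $\alpha(G)$ is finite, take $c=|\alpha(G)|$, replace $\Phi'$ and $\Psi'$ by their convex hulls, and extend $F'$ affinely. For distinct functions $\p s_i$ we have $\|\sum a_i\p s_i\|_\infty=c\max|a_i|\ge\sum|a_i|$, so $F'$ remains non-expansive. Thus the example exists under the compactness and convexity hypotheses of \cite{FFQT}.
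\end{rem}

\section{The structure of large non-rigid sets}

In this section we prove a converse of Proposition \ref{prop_example}. We first attach a finite graph to a non-extendable partial homomorphism, and then determine that graph.

\subsection{Reduction to a finite graph}

Our graphs are undirected and have no loops. We write $V$ for the vertex set and $N(x)$ for the set of neighbours of $x$. Two distinct vertices with the same neighbours are \emph{twins}. A \emph{biclique} is a pair $(A,C)$ of non-empty sets such that every vertex of $A$ is adjacent to every vertex of $C$. Its sides $A$ and $C$ are necessarily disjoint.

\begin{defn}
For an edge $uv$, put $R(u,v):=V\setminus(N(u)\cup N(v))$. A \textbf{splitting} of $uv$ is a biclique $(A,C)$ with $A\cup C=R(u,v)$. A graph has the \textbf{splitting property} if every edge has a splitting.
\end{defn}

In such a graph, for every edge $uv$ and every $a\in R(u,v)$ there is $c\in R(u,v)$ with
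\begin{equation}\label{eq_cover}
V=N(u)\cup N(v)\cup N(a)\cup N(c).
\end{equation}
Indeed, any $c$ on the side opposite to $a$ will do.

\begin{lem}\label{lem_reduction}
Let $S$ be a Borel set with $\mu(S)>2/3$, and let $T\colon S\to H$ be a non-extendable partial homomorphism. There are an open subgroup $K$ of $G$, of index $n$, and a $G$-invariant graph on $G/K$, of degree $k$, such that:
\begin{enumerate}
\item $1\le k<n/3$;
\item the graph has the splitting property and has no twins;
\item the set $\{g\in G: gK\text{ is not adjacent to }K\}$ contains $S$, and $T$ extends to a partial homomorphism on it.
\end{enumerate}
\end{lem}

\begin{proof}
By Zorn's lemma, $T$ has a maximal extension to a partial homomorphism, which we denote by $T\colon S^*\to H$. Then $S^*\ne G$. We do not yet know that $S^*$ is measurable. However, any three left translates of $S^*$ intersect, because this holds for $S$.

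For $g\in G$, put $V_g=S^*\cap g^{-1}S^*$. Let $S'$ be the set of those $g$ for which $T(gx)T(x)^{-1}$ does not depend on $x\in V_g$, and call this value $T'(g)$. Then $T'$ extends $T$ and $1\in S'$. Since $V_{g^{-1}}=gV_g$, the set $S'$ is symmetric and $T'(g^{-1})=T'(g)^{-1}$. If $g,h,gh\in S'$, choose $x$ with $x,hx,ghx\in S^*$. Then
\[
T'(gh)=T(ghx)T(hx)^{-1}\,T(hx)T(x)^{-1}=T'(g)T'(h).
\]
By maximality, $S'=S^*$. Hence $B:=G\setminus S^*$ is non-empty and symmetric, and $1\notin B$. Consider the graph on $G$ with $N(x)=xB$.

Let $uv$ be an edge and put $g=u^{-1}v$. Then $R(u,v)=vV_g$. Since $g\notin S'$, the function
\[
w\longmapsto T(u^{-1}w)T(v^{-1}w)^{-1}
\]
is not constant on $R(u,v)$. If $w,w'\in R(u,v)$ are not adjacent, then $w'=wt$ with $t\in S^*$, and the function takes the same value at $w$ and $w'$ because $T(t)$ cancels. One of its level sets and the rest of $R(u,v)$ thus form a splitting of $uv$.

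Let $K=\{g:gB=B\}$. We show that this subgroup is open. Suppose that $N(x)\ne N(x')$, say $y\in N(x)\setminus N(x')$. If $x$ and $x'$ are adjacent, apply \eqref{eq_cover} to the edge $xx'$. If they are not, apply it to the edge $xy$ and to $x'\in R(x,y)$. In both cases $G$ is covered by $xB$, $x'B$ and two further translates of $B$. Now $B$ is contained in the Borel set $B_0=G\setminus S$, of measure $\beta<1/3$. Therefore
\[
\mu(B_0\cup gB_0)\ge1-2\beta>\beta\qquad\text{for every }g\notin K.
\]
The left-hand side is continuous in $g$ and equals $\beta$ at the identity. So $K$ is open, and hence has finite index $n$.

We have $B=KB$ and, by symmetry, $B=BK$. Thus adjacency depends only on left cosets of $K$, and we obtain a graph on $G/K$. Its degree satisfies $0<k/n=\mu(B)\le\beta$, and it has no twins by the definition of $K$. Points of the same coset are not adjacent, so the sides of each splitting are unions of cosets. This proves (1) and (2). The set in (3) is $S^*$.
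\end{proof}

\subsection{Graphs with the splitting property}

In this subsection, $\Gamma$ is a vertex-transitive graph with $n$ vertices and degree $k$, where $1\le k<n/3$. We assume that it has the splitting property and has no twins. Let $m$ be the largest value of $|A|+|C|$ over all bicliques, and call a biclique \emph{maximum} if it attains this value. For every edge $uv$,
\begin{equation}\label{eq_m}
k<n-2k\le|R(u,v)|\le m.
\end{equation}

\begin{lem}\label{lem_atoms}
We have $n=3k+1$ and $m=k+1$.
\end{lem}

\begin{proof}
We begin with the usual argument for atoms. Choose a maximum biclique $(A_0,C_0)$ with $h=|A_0|$ as small as possible. We claim that if $(A,C)$ is a maximum biclique and $A$ meets $A_0$, then $A_0\subseteq A$. The pair $(A_0\cap A,C_0\cup C)$ is a biclique, and $|C|\ge h$ because $(C,A)$ is maximum. If $C_0$ and $C$ were disjoint, that biclique would have more than $|C_0|+h=m$ vertices. So they meet, and $(A_0\cup A,C_0\cap C)$ is a biclique too. The sizes of these two bicliques add up to $2m$, so both are maximum. The minimality of $h$ proves the claim.

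Call the images of $A_0$ under automorphisms \emph{blocks}. The claim holds for every block. Hence the blocks partition $V$, and $C_0$ is a union of $\kappa\ge1$ blocks. By maximality, $C_0$ is the set of all common neighbours of $A_0$. For a vertex $x$, let $N_0(x)$ be the set of common neighbours of its block, which is a union of $\kappa$ blocks. Put $E(x)=N(x)\setminus N_0(x)$ and $e=|E(x)|$. For some integer $\ell$ we have
\[
k=\kappa h+e,\qquad m=(\kappa+1)h,\qquad n=(3\kappa+\ell)h,
\]
and \eqref{eq_m} gives
\begin{equation}\label{eq_l}
e<h,\qquad 3e<\ell h\le h+2e.
\end{equation}
In particular, $\ell\in\{1,2\}$. No block contains an edge $xx'$, since otherwise
\[
|R(x,x')|\ge n-\kappa h-2e>2\kappa h\ge m.
\]

Suppose that $e>0$. Choose $x$ and $y\in E(x)$. Some $x'$ in the block of $x$ is not adjacent to $y$, and then $x'\in R(x,y)$. By \eqref{eq_cover}, there is $z\in R(x,y)$ with $V=N(x)\cup N(x')\cup N(y)\cup N(z)$. The set
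\[
W=V\setminus\big(N_0(x)\cup N_0(y)\cup N_0(z)\big)
\]
is a union of at least $\ell$ blocks. Since $N_0(x')=N_0(x)$, it is contained in $E(x)\cup E(x')\cup E(y)\cup E(z)$. By \eqref{eq_l}, $|W|\le4e<(\ell+1)h$. Thus $W$ consists of exactly $\ell$ blocks, and the non-empty sets $N_0(x)$, $N_0(y)$, $N_0(z)$ are pairwise disjoint. In particular, $x$, $y$ and $z$ lie in three different blocks.

All three vertices belong to $W$. Indeed, there are no loops, and $z$ is adjacent to neither $x$ nor $y$. Moreover $y\notin N_0(x)$ by choice, and $x\notin N_0(y)$ because $N_0(y)$ is a union of blocks that misses $x'$. So $\ell\ge3$, a contradiction.

Hence $e=0$. Since there are no twins, $h=1$, and then \eqref{eq_l} gives $\ell=1$.
\end{proof}

\begin{lem}\label{lem_partition}
For every vertex $w$ there are distinct vertices $u,v$, different from $w$, such that $V=\{w\}\sqcup N(w)\sqcup N(u)\sqcup N(v)$.
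\end{lem}

\begin{proof}
By Lemma \ref{lem_atoms} and \eqref{eq_m}, every edge $uv$ satisfies $|R(u,v)|=n-2k=m$. So $N(u)\cap N(v)=\emptyset$, and $\Gamma$ has no triangles. Every splitting $(A,C)$ is a maximum biclique. Consequently $A$ is the set of all common neighbours of $C$, and $A$ contains no edge.

Among all edges $uv$ and all their splittings $(A,C)$, choose one with $|A|$ least. Suppose that $A$ contains two vertices $a\neq a'$. They have the same degree and are not twins, so there is $y\in N(a)\setminus N(a')$. This vertex lies in neither $A$ nor $C$, so we may assume that $y\in N(u)$. Since $C\cup\{y\}\subseteq N(a)$, there is no edge from $y$ to $C$. Hence $R(u,y)$ contains $C\cup\{a'\}$, but it does not contain $a$.

Let $(A',C')$ be a splitting of $uy$ with $a'\in A'$. Since $A'$ contains no edge, $C\subseteq C'$. So $A'$ consists of common neighbours of $C$, and $A'\subseteq A\setminus\{a\}$. This contradicts the choice of $A$.

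Thus $A=\{w\}$ for some $w$. Then $|C|=k$, so $C=N(w)$. This proves the statement for one vertex, and transitivity gives it for all.
\end{proof}

\begin{prop}\label{prop_graph}
The vertices of $\Gamma$ can be labelled by $\Z/n\Z$ so that $N(i)=i+\{k+1,\dots,2k\}$. In this labelling, every automorphism of $\Gamma$ has the form $i\mapsto\pm i+j$.
\end{prop}

\begin{proof}
Let $M$ be the adjacency matrix of $\Gamma$, let $I$ be the identity matrix, and let $J$ be the all-ones matrix. Lemma \ref{lem_partition} gives
\begin{equation}\label{eq_matrix}
M(I+P)=J-I,
\end{equation}
where $P$ is a $0$--$1$ matrix with zero diagonal and two ones in each column. Since $J-I$ is invertible, so are $M$ and $I+P$, and $I+P=M^{-1}(J-I)$. The symmetric matrices $M$ and $J$ commute, because $\Gamma$ is regular. Hence $P$ is symmetric. It also commutes with the permutation matrix of every automorphism of $\Gamma$. So $P$ is the adjacency matrix of a disjoint union of cycles that is preserved by all automorphisms.

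Let $Z$ be the vertex set of one of these cycles. Applying \eqref{eq_matrix} to $\one_Z$ gives
\[
3M\one_Z=|Z|\one_V-\one_Z.
\]
An entry in $Z$ shows that $3$ divides $|Z|-1$, while an entry outside $Z$ would show that $3$ divides $|Z|$. Hence $Z=V$.

Since $k$ is coprime to $n=3k+1$, we can label this single cycle so that $P$ joins $i$ to $i\pm k$. Its automorphisms are the maps $i\mapsto\pm i+j$. The translates of $\{k+1,\dots,2k\}$ by $-k$, $0$ and $k$ partition the non-zero residues. So the adjacency matrix of the graph in the statement also satisfies \eqref{eq_matrix}. As $I+P$ is invertible, that matrix is $M$.
\end{proof}

\subsection{Classification and value of the threshold}

For a circle action $\alpha$, let $G_\alpha$ be the group of pairs $(g,\sigma)$, where $g\in G$ and $\sigma$ is an isometry of $\R$ lifting $\alpha(g)$. It is an extension of $G$ by $\Z$, in which full turns are counted.

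\begin{thm}\label{thm_main}
Let $S\subseteq G$ be a Borel set with $\mu(S)>2/3$. The following statements are equivalent:
\begin{enumerate}
\item $S$ is not rigid;
\item $S\subseteq S_\alpha$ for some $(3k+1)$-gonal action $\alpha$ with $k\ge1$;
\item $S\subseteq S_\alpha$ for some circle action $\alpha$.
\end{enumerate}
Moreover, for every non-extendable partial homomorphism $T\colon S\to H$, there are an action $\alpha$ as in (2) and a homomorphism $\rho\colon G_\alpha\to H$ with $T(s)=\rho(s,L(s))$ for all $s\in S$.
\end{thm}

\begin{proof}
Clearly (2) implies (3), and (3) implies (1) by Proposition \ref{prop_example}. If (1) holds, Proposition \ref{prop_extension} gives a non-extendable $T$. So it suffices to prove the last assertion.

Apply Lemma \ref{lem_reduction} and then Proposition \ref{prop_graph}, translating the labels so that the coset $K$ has label $0$. Identify the label $i$ with $i/n\in\R/\Z$. Since $n=3k+1\ge4$, each $g\in G$ acts on $G/K$ as a unique isometry $\alpha(g)$ of the circle. The homomorphism $\alpha$ has open kernel. Its image is transitive on the $n$ labels, and so contains a non-trivial rotation. Thus $\alpha$ is an $n$-gonal action. The labels not adjacent to $0$ are $-k,\dots,k$. Hence $S\subseteq S_\alpha$, and $T$ extends to a partial homomorphism on $S_\alpha$, which we still call $T$.

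Let $G_\alpha$ act on $\R$ through its second coordinate. Write $\hat s=(s,L(s))$ and $\widehat S=\{\hat s:s\in S_\alpha\}$. Then $\gamma^{-1}\gamma'\in\widehat S$ if and only if $|\gamma(0)-\gamma'(0)|<1/3$. The orbit of $0$ is $\frac1n\Z$, so the symmetric set $\widehat S$ generates $G_\alpha$. It remains to show that $\hat s_1\cdots\hat s_r=1$ implies $T(s_1)\cdots T(s_r)=1$. This is clear for $r=1$. For $r\ge2$, put $\gamma_i=\hat s_1\cdots\hat s_i$, with indices modulo $r$, and choose $i$ maximising $\gamma_i(0)$. Both $\gamma_{i-1}(0)$ and $\gamma_{i+1}(0)$ lie in $(\gamma_i(0)-\frac13,\gamma_i(0)]$, so $\hat s_i\hat s_{i+1}\in\widehat S$. After a cyclic permutation of the word, we merge these two letters and conclude by induction.
\end{proof}

\begin{cor}\label{cor_theta}
If $G$ has an $n$-gonal action for some $n\in\{4,7,10,\dots\}$, and $n$ is the least such number, then $\theta(G)=\frac23+\frac1{3n}$. Otherwise $\theta(G)\le\frac23$, with equality if $G$ has a transitive circle action. In both cases of equality the supremum is attained.
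\end{cor}

\begin{proof}
Theorem \ref{thm_main} gives the upper bounds. Proposition \ref{prop_example}, applied to $S=S_\alpha$, gives the lower bounds.
\end{proof}

\begin{ex}
The corollary gives the following values.
\begin{enumerate}
\item We always have $\theta(G)\le3/4$. Equality holds exactly when $G$ has an open normal subgroup of index four. Indeed, both groups of order four act transitively on the vertices of a square, and the full symmetry group of the square has a quotient of order four. An example is the translation group of a periodic pixel grid with even sides.
\item A cyclic or dihedral group has an $n$-gonal action, for $n\ge4$, exactly when $n$ divides its order. Thus the threshold is $5/7$ for the rotations of a regular heptagon, and $7/10$ for the ten symmetries of a regular pentagon.
\item A group with at most three connected components has $\theta(G)\le2/3$. Equality holds for non-trivial tori, for $\mathrm O(2)$ and for $\mathrm U(m)$.
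\end{enumerate}
\end{ex}

\begin{rem}\label{rem_clique}
Let $G$ be finite, and let $S$ be symmetric, with $1\in S$ and $|S|>\frac23|G|$. The clique complex of the Cayley graph of $S\setminus\{1\}$ is simply connected exactly when the products inside $S$ give a presentation of $G$, that is, when all partial homomorphisms on $S$ are extendable. By Theorem \ref{thm_main} and Proposition \ref{prop_extension}, this fails exactly when $S\subseteq S_\alpha$ for a $(3k+1)$-gonal action $\alpha$.
\end{rem}

\section{Groups without small representations}\label{sec_quasi}

A circle action is a representation of dimension two. We now show that, when $G$ has no representations of small dimension, the lower bound of Example \ref{ex_half} is nearly sharp, and that it is exactly sharp if $G$ is also connected.

\subsection{Correction of partial homomorphisms}

We call $G$ \emph{$D$-quasirandom} if all its non-trivial irreducible continuous unitary representations have dimension at least $D$. We need the mixing inequality of Gowers \cite{Gowers} in the following form.

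\begin{lem}\label{lem_mixing}
Let $G$ be $D$-quasirandom and let $A,C,E$ be Borel sets. The functions $g\mapsto\mu(E\cap gC)$ and $g\mapsto\mu(E\cap Cg)$ have mean $\mu(E)\mu(C)$ and variance at most $1/D$. If $A$, $C$ and $E$ have measure at least $\eta>0$ and $D>\eta^{-5}$, then $AC$ meets $E$.
\end{lem}

\begin{proof}
Each function is a convolution of two indicator functions. By Plancherel's formula, its variance has the form
\[
\sum_{\pi\ne1}d_\pi\|\hat f_1(\pi)\hat f_2(\pi)\|_{\mathrm{HS}}^2\le D^{-1}\|f_1\|_2^2\|f_2\|_2^2\le D^{-1}.
\]
If $AC$ misses $E$, the first function vanishes on $A$, so its variance is at least $\eta^5$.
\end{proof}

\begin{lem}\label{lem_correction}
For every $\eps>0$ there are constants $D_\eps$ and $c_\eps$ with the following property. Let $G$ be $D$-quasirandom with $D\ge D_\eps$, let $S$ be a Borel set with $\mu(S)\ge\eps$, and let $T\colon S\to H$ be a partial homomorphism. Then $T$ agrees with a homomorphism $\rho\colon G\to H$ on a Borel set $P\subseteq S$ with $\mu(S\setminus P)\le c_\eps/D$.
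\end{lem}

\begin{proof}
Implied constants depend only on $\eps$, and $D$ is large in terms of $\eps$. Every set that we measure is a Borel set constructed from $S$, so no measurability of $T$ is needed.

Put $\lambda=\mu(S)$ and $V_g=S\cap g^{-1}S$. The pairs $(g,y)$ with $y\in V_g$ have measure $\lambda^2$. Call such a pair \emph{good} if
\[
\mu(V_g)\ge\lambda^2/2\qquad\text{and}\qquad\mu(V_g\cap yS)\ge\lambda^3/4.
\]
By Lemma \ref{lem_mixing} and Chebyshev's inequality, applied first in $g$ and then in $y$, those that are not good have measure $O(1/D)$.

The element $T(gy)T(y)^{-1}$ does not change when $y\in V_g$ is replaced by $yt\in V_g$ with $t\in S$. If $(g,y)$ and $(g,y')$ are good, Lemma \ref{lem_mixing} gives $a\in V_g\cap yS$ and $t\in S$ with $at\in V_g\cap y'S$. So $y$, $a$, $at$ and $y'$ all give the same element, which we call $f(g)$. If no pair $(g,y)$ is good, put $f(g)=1$.

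Let $w(g,h)$ be the measure of the set of $y$ for which $(h,y)$, $(g,hy)$ and $(gh,y)$ are all good. On the Borel set $\Omega=\{w>0\}$ we have $f(gh)=f(g)f(h)$. Also $w\le w_0$, where $w_0(g,h)=\mu\{y:y,hy,ghy\in S\}$. Each of the three pairs is uniformly distributed when $(g,h,y)$ is, so
\[
\iint w=\iint w_0-O(1/D)=\lambda^3-O(1/D).
\]
Expanding the square and using Lemma \ref{lem_mixing},
\[
\iint w^2\le\iint w_0^2=\int\mu(S\cap Su)^3\,d\mu(u)=\lambda^6+O(1/D).
\]
By the Cauchy--Schwarz inequality, $\Omega$ has measure $1-\delta$ with $\delta=O(1/D)$. We may assume that $\delta<1/6$.

We now correct $f$ as in \cite{BLR,BCLR}. Fix $g$. The pairs $(x,y)$ such that both $(gx,x^{-1}y)$ and $(x,x^{-1}y)$ lie in $\Omega$ have measure at least $1-2\delta$. They satisfy $f(gy)f(y)^{-1}=f(gx)f(x)^{-1}$. Fixing a suitable $x$, we find $\rho(g)\in H$ such that $f(gy)=\rho(g)f(y)$ for all $y$ in a Borel set of measure at least $1-2\delta$. Since $6\delta<1$, for any $g,h$ there is $y$ with
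\[
\rho(gh)f(y)=f(ghy)=\rho(g)f(hy)=\rho(g)\rho(h)f(y).
\]
So $\rho$ is a homomorphism. Moreover, $f(g)=\rho(g)$ whenever $\mu\{y:(g,y)\in\Omega\}>2\delta$. This condition holds for all $g$ outside a set of measure $O(\delta)$.

Hence $T(gy)=\rho(g)T(y)$ on a Borel set of good pairs of measure $\lambda^2-O(1/D)$. Fix a suitable $y\in S$ by Fubini's theorem, and put $b=\rho(y)^{-1}T(y)$. We obtain a Borel set $P\subseteq S$ of measure $\lambda-O(1/D)$ on which $T(x)=\rho(x)b$. By Lemma \ref{lem_mixing}, there are $x,x'\in P$ with $xx'\in P$. Then $\rho(x)b\rho(x')b=\rho(xx')b$, so $b=1$.
\end{proof}

\subsection{Rotations and permutations}

We recall Kemperman's inequality \cite{Kemp}: if $G$ is compact and connected, then $\mu(AC)\ge\min\{1,\mu(A)+\mu(C)\}$ for all non-empty compact sets $A,C\subseteq G$.

\begin{thm}\label{thm_quasi}
There are absolute constants $D_0$ and $c$ such that $\theta(G)\le\frac12+\frac cD$ for every $D$-quasirandom group $G$ with $D\ge D_0$. If $G$ is also connected, then $\theta(G)\le\frac12$.
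\end{thm}

\begin{proof}
Let $S$ be a non-rigid Borel set with $\mu(S)>1/2$. By Proposition \ref{prop_extension}, it carries a non-extendable partial homomorphism $T$. Let $\rho$ and $P_0$ be given by Lemma \ref{lem_correction} with $\eps=1/2$. Define Borel sets
\[
P_{i+1}=P_i\cup\{x\in S:\mu(P_i\cap xP_i)>0\},\qquad P=\bigcup_iP_i,\qquad Z=S\setminus P.
\]
If $x\in S$ and $a,xa\in P_i$, then $T(x)=T(xa)T(a)^{-1}$. By induction, $T=\rho$ on $P$, so $Z$ is not empty. By construction, $\mu(P\cap xP)=0$ for $x\in Z$. Therefore $p:=\mu(P)\le1/2$. As $z:=\mu(Z)\le c_{1/2}/D$, the first statement follows.

Suppose that $G$ is connected. We have $z>\frac12-p\ge0$, and we may assume that $z\le1/32$. The function $d(g)=\mu(P\setminus gP)$ satisfies $d(gh)\le d(g)+d(h)$. For $x,y\in Z$, both $xP$ and $yP$ lie in $G\setminus P$ up to null sets, so
\[
d(x^{-1}y)=\mu(xP\setminus yP)\le1-2p<2z.
\]
Choose a compact set $Z_0\subseteq Z$ with $\mu(Z_0)\ge z/2$, and an integer $j$ with $\frac1{32}\le jz\le\frac1{16}$. Then $d\le1/8$ on $(Z_0^{-1}Z_0)^j$, and this set has measure at least $1/32$ by Kemperman's inequality. But $d$ has mean $p(1-p)\ge3/16$, so its variance is at least $2^{-13}$. This contradicts Lemma \ref{lem_mixing} when $D>2^{13}$.
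\end{proof}

\begin{cor}\label{cor_SO}
For all large $m$, $\theta(\SO(m))=\theta(\mathrm{SU}(m))=1/2$.
\end{cor}

\begin{proof}
For large $m$ these connected groups are $m$-quasirandom and have elements of order two. Apply Theorem \ref{thm_quasi} and Example \ref{ex_half}.
\end{proof}

In \cite{FFQT} the ambient group is $\Aut(X)$ itself. For finite $X$ it has the sign representation, so one more step is needed.

\begin{thm}\label{thm_sym}
For finite sets $X$, we have $\theta(\Aut(X))\to1/2$ as $|X|\to\infty$.
\end{thm}

\begin{proof}
Example \ref{ex_half} gives the lower bound. Fix $\eps>0$ and put $\eta=\eps/2$. Let $G=\Aut(X)$ with $|X|$ large in terms of $\eps$, and let $T\colon S\to H$ be a partial homomorphism with $\mu(S)\ge\frac12+\eps$. By Proposition \ref{prop_extension}, it suffices to show that $T$ is extendable.

The alternating subgroup $G_0$ is $(|X|-1)$-quasirandom. Put $\nu=2\mu$. Translating sets into $G_0$ and using Lemma \ref{lem_mixing}, we obtain the following fact.
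\begin{itemize}
\item[$(*)$] Suppose that $A$, $C$, $E$ have $\nu$-measure at least $\eta$, that each lies in one coset of $G_0$, and that $AC$ and $E$ lie in the same coset. Then $AC$ meets $E$.
\end{itemize}
The even part $S_0$ and the odd part $S_1$ of $S$ each have $\nu$-measure at least $4\eta$. By Lemma \ref{lem_correction}, $T$ agrees with a homomorphism $\rho\colon G_0\to H$ on a set $P\subseteq S_0$ with $\nu(S_0\setminus P)<\eta$.

For $x\in S_1$, extend $\rho$ to a map $\rho_x\colon G\to H$ by setting $\rho_x(xu)=T(x)\rho(u)$ for $u\in G_0$. Divide $S_1$ into classes according to the map $\rho_x$. If $t\in P$ and $xt\in S_1$, then $\rho_{xt}=\rho_x$. By $(*)$, a union of classes and its complement in $S_1$ cannot both have $\nu$-measure at least $\eta$. Some class $W$ has $\nu(W)\ge\eta$, since otherwise a union of classes would have measure in $[\eta,2\eta)$. Hence $\nu(S_1\setminus W)<\eta$. The map $\bar\rho$ belonging to $W$ agrees with $T$ on $P\cup W$, and $\bar\rho(gu)=\bar\rho(g)\bar\rho(u)$ for all $g\in G$ and $u\in G_0$.

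Let $G_1$ be the set of $x\in G$ with $\bar\rho(xg)=\bar\rho(x)\bar\rho(g)$ for all $g\in G$. It contains $1$ and is closed under products, so it is a subgroup. If $x,y\in W$ and $xy\in P$, then for every $u\in G_0$
\[
\bar\rho(xyu)=T(xy)\rho(u)=T(x)T(y)\rho(u)=\bar\rho(x)\bar\rho(yu),
\]
and so $x\in G_1$. By $(*)$, $\nu(W\setminus G_1)<\eta$. Thus $G_1$ contains odd permutations and has index at most $1/\eta$. By quasirandomness, $G_0$ has no proper subgroup of index at most $1/\eta$. Hence $G_1=G$, and $\bar\rho$ is a homomorphism.

Finally, $\mu(P\cup W)>1/2$. So for every $s\in S$ there is $a$ with $a,sa\in P\cup W$, and $T(s)=T(sa)T(a)^{-1}=\bar\rho(s)$.
\end{proof}

\section{Conclusions}

We studied how large a set of admissible transformations can be before all P-GENEOs over it become restrictions of GENEOs. Above measure $2/3$ the answer is complete for every compact metrizable group. The only exceptions limit an angle on a regular $(3k+1)$-gon, and their action on the output comes from a homomorphism once full turns are counted. The classification by polygons stops at $2/3$, as the rotations of the plane show. For rotation groups of large dimension the threshold is exactly $1/2$, and for permutation groups of large finite domains it tends to $1/2$.

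We have not determined $\theta(G)$ for all the remaining groups. The case most relevant to applications is that of three-dimensional rotations, where our results give only $1/2\le\theta(\SO(3))\le2/3$.

\begin{thebibliography}{99}

\bibitem{Adam} M. Adamaszek, \emph{Clique complexes and graph powers}, Israel J. Math. 196 (2013). arXiv:1104.0433.

\bibitem{BCLR} M. Ben-Or, D. Coppersmith, M. Luby and R. Rubinfeld, \emph{Non-abelian homomorphism testing, and distributions close to their self-convolutions}, Random Structures Algorithms 32 (2008).

\bibitem{BFGQ} M. G. Bergomi, P. Frosini, D. Giorgi and N. Quercioli, \emph{Towards a topological--geometrical theory of group equivariant non-expansive operators for data analysis and machine learning}, Nat. Mach. Intell. 1 (2019).

\bibitem{Bj} M. Bj\"orklund, \emph{Small product sets in compact groups}, arXiv:1402.1618.

\bibitem{BLR} M. Blum, M. Luby and R. Rubinfeld, \emph{Self-testing/correcting with applications to numerical problems}, J. Comput. System Sci. 47 (1993).

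\bibitem{BR} W. G. Bridges and H. J. Ryser, \emph{Combinatorial designs and related systems}, J. Algebra 13 (1969).

\bibitem{CGHK} D. de Caen, D. A. Gregory, I. G. Hughes and D. L. Kreher, \emph{Near-factors of finite groups}, Ars Combin. 29 (1990).

\bibitem{CG} D. Conlon and W. T. Gowers, \emph{Freiman homomorphisms on sparse random sets}, arXiv:1603.01734.

\bibitem{DeVos} M. DeVos, \emph{The structure of critical product sets}, arXiv:1303.0928.

\bibitem{DSS} P. Diaconis, X. Shao and K. Soundararajan, \emph{Carries, group theory, and additive combinatorics}, Amer. Math. Monthly 121 (2014). arXiv:1309.0434.

\bibitem{FFQT} L. Ferrari, P. Frosini, N. Quercioli and F. Tombari, \emph{A topological model for partial equivariance in deep learning and data analysis}, arXiv:2308.13357.

\bibitem{Gowers} W. T. Gowers, \emph{Quasirandom groups}, Combin. Probab. Comput. 17 (2008).

\bibitem{IJP} A. Ibort, M. Jim\'enez-V\'azquez and J. M. P\'erez-Pardo, \emph{Theory for groupoid equivariant neural networks: an approach for steerable CNNs on bounded domains}, arXiv:2609.25987.

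\bibitem{Kahle} M. Kahle, \emph{Topology of random clique complexes}, Discrete Math. 309 (2009). arXiv:math/0605536.

\bibitem{Kemp} J. H. B. Kemperman, \emph{On products of sets in a locally compact group}, Fund. Math. 56 (1964).

\bibitem{Mader} W. Mader, \emph{\"Uber den Zusammenhang symmetrischer Graphen}, Arch. Math. 21 (1970).

\bibitem{McS} E. J. McShane, \emph{Extension of range of functions}, Bull. Amer. Math. Soc. 40 (1934).

\bibitem{Mesh} R. Meshulam, \emph{The clique complex and hypergraph matching}, Combinatorica 21 (2001).

\bibitem{RL} D. W. Romero and S. Lohit, \emph{Learning partial equivariances from data}, Advances in Neural Information Processing Systems 35 (2022).

\bibitem{Watkins} M. E. Watkins, \emph{Connectivity of transitive graphs}, J. Combin. Theory 8 (1970).

\bibitem{Weil} A. Weil, \emph{On algebraic groups of transformations}, Amer. J. Math. 77 (1955).

\end{thebibliography}

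\end{document}
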